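\documentclass[letterpaper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cC}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title[Spin size thresholds for the GS model]{Sharp Spin Size Thresholds for Local Fields in the Zero Field Ghatak-Sherrington Model}
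\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chen and Fierro proved that, for fixed $S$ and at high temperature, the local field of the Ghatak-Sherrington model with spins in $\{0,\pm1,\ldots,\pm S\}$ follows a Gaussian mixture law, with an error whose $2k$-th moment is $O(N^{-k})$. We determine how large $S$ can be, for zero external field and bounded test functions. If the inverse temperature and the crystal field satisfy $\beta<-D$, the estimate holds uniformly in $S$. If $\beta>-D$, the law fails for every large fixed $S$. On the line $\beta=-D$, the law holds if and only if $S=o(N^{1/3}(\log N)^{1/2})$, and it keeps its rate for all $k$ if and only if $S=o(N^{1/3}(\log N)^{1/6})$. Far above the first threshold, the law survives on an event whose probability tends to the Tracy-Widom value $F_1(0)$, and otherwise the local field escapes to infinity.
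\end{abstract}

\maketitle

\section{Introduction and Main Results}

In a mean field spin glass, every spin interacts weakly and randomly with all the others. The basic example is the Sherrington-Kirkpatrick (SK) model \cite{SK75}. The total interaction felt by one spin is its local field, and the law of this field under the Gibbs measure lies behind the Thouless-Anderson-Palmer (TAP) equations \cite{TAP77}.

For the SK model at high temperature, Chatterjee \cite{Cha10} showed by Stein's method that this law is close to a mixture of two Gaussians, and Chen \cite{Chen13} bounded all moments of the error by interpolation. The input is concentration of the overlap. Wee-Tatikonda \cite{WT23} showed in a general setting that concentration of the overlap and self-overlap is also necessary for Gaussian cavity fields. Replica symmetry and overlap concentration in the SK model have recently been extended to the de Almeida-Thouless region by Lopatto \cite{Lop26} and Kusuoka-Nakajima \cite{KN26}.

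The Ghatak-Sherrington (GS) model \cite{GS77} has two further parameters, a spin size $S$ and a crystal field $D$. Panchenko \cite{Pan05} computed its free energy and identified part of its paramagnetic phase for $S=1$. At high temperature, Auffinger-Chen \cite{AC21} proved the TAP equations, and Sheng-Wu \cite{SW24} found the fluctuations of the overlaps. Building on these works, Chen-Fierro \cite{CF26} proved that the cavity field is asymptotically Gaussian and that the local field is asymptotically a mixture of $2S+1$ Gaussians. For smooth test functions, the $2k$-th moment of their error is at most $C/N^k$ when $\beta\le\beta_0$. All these results are for fixed $S$, and both $C$ and $\beta_0$ depend on it.

In this paper, we find exactly how far the dependence on $S$ can be removed in zero external field. A negative crystal field confines the spins, so the limiting mixture makes sense even for $S=\infty$. We show that the estimate of \cite{CF26} is uniform in $S$ for bounded test functions precisely when $\beta<-D$. Our main result concerns the boundary $\beta=-D$. There the law holds for each fixed $S$, but breaks down when $S$ reaches a power of $N$. We prove upper and lower bounds that locate this breakdown, including its logarithmic factor.

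\subsection{Definitions}

Let $N\ge2$ and $S\ge1$ be integers, where $S$ may depend on $N$, and let $\Sigma_{N,S}=\{0,\pm1,\ldots,\pm S\}^N$. Given independent standard Gaussians $(g_{ij})_{i<j}$, let $G$ be the symmetric matrix with zero diagonal and $G_{ij}=g_{ij}/\sqrt N$. \emph{The external field is zero throughout the paper}, so the Hamiltonian is
\begin{equation}
H_N(\sigma)=\frac{\beta}{\sqrt N}\sum_{i<j}g_{ij}\sigma_i\sigma_j+D\sum_{i\le N}\sigma_i^2=\frac\beta2\sigma^TG\sigma+D|\sigma|^2,
\end{equation}
with $\beta>0$ and $D\in\R$. For $A\subset\Sigma_{N,S}$, put $Z(A)=\sum_{\sigma\in A}e^{H_N(\sigma)}$. We write $\langle\cdot\rangle_A$ for the average over independent replicas drawn from $A$ with weights $e^{H_N}/Z(A)$, and drop the subscript when $A=\Sigma_{N,S}$. The overlaps are $R_{i,j}=\sigma^i\cdot\sigma^j/N$. With new independent standard Gaussians $J_j$, the cavity field and the local field are
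\[
\ell=\frac1{\sqrt N}\sum_{j\le N}J_j\sigma_j,\qquad l_N=\frac1{\sqrt N}\sum_{j<N}g_{jN}\sigma_j .
\]

For $a>0$ and $S\in\N\cup\{\infty\}$, define
\[
\theta_S(a)=\sum_{|m|\le S}e^{-am^2/2},\qquad \pi_{S,a}(m)=\frac{e^{-am^2/2}}{\theta_S(a)},\qquad V_S(a)=\sum_{|m|\le S}m^2\pi_{S,a}(m).
\]
We also set $W(x)=\sum_{|m|\le S}e^{Dm^2+mx}$. When $\beta\le-D$, Lemma~\ref{lem:fixed} shows that
\begin{equation}\label{eq:p}
p=V_S(2|D|-\beta^2p)
\end{equation}
has exactly one solution $p\in(0,1/\beta)$. Let $\pi=\pi_{S,\,2|D|-\beta^2p}$, let $\varphi_{u,s}$ be the Gaussian density with mean $u$ and variance $s$, and put
\begin{equation}\label{eq:nu}
d\nu_S(x)=\sum_{|m|\le S}\pi(m)\varphi_{m\beta p,\,p}(x)\,dx .
\end{equation}
This is the mixture of \cite{CF26} in zero field, where the overlap parameter $q$ and the random centering vanish. To treat both fields at once, we let $(X,\mu)$ denote either of the pairs
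\[
(\ell,\ \varphi_{0,p}(x)\,dx)\qquad\text{and}\qquad(l_N,\ \nu_S).
\]

The positive constants $c,C$ depend only on $\beta$ and $D$, while $C_k$ may also depend on its subscript. None of them depends on $S$ or $N$.

\subsection{Main results}

We begin with the region in which the spin size does not matter.

\begin{theorem}[Uniform law]\label{thm:uniform}
Let $\beta<-D$ and $k\in\N$. For all $N$, all $S$ and all measurable $U:\R\to[-1,1]$,
\[
\E\Big(\langle U(X)\rangle-\int U\,d\mu\Big)^{2k}\le\frac{C_k}{N^k}.
\]
\end{theorem}

Here $\beta$ need not be small. Some restriction on the growth of $U$ is necessary. Indeed, $H_N$ is unbounded above on $\Z^N$ with positive probability, so $\E\langle\ell^2\rangle\to\infty$ as $S\to\infty$ with $N$ fixed.

On the boundary of this region, the relevant parameter is
\[
\Lambda=\frac{N(\log N)^{3/2}}{S^3}.
\]
Let $F_1$ be the GOE Tracy-Widom distribution function.

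\begin{theorem}[Critical line]\label{thm:critical}
Let $\beta=-D$ and $U_0(x)=e^{-\beta x^2/4}$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item For all $k,N,S$ and all measurable $U:\R\to[-1,1]$,
\[
\E\Big(\langle U(X)\rangle-\int U\,d\mu\Big)^{2k}\le C_k\big(N^{-k}+e^{-c\Lambda}\big).
\]
\item For all $K,N,S$,
\[
\inf_{y\in\R}\PP\big(|\langle U_0(X)\rangle-y|\ge c\big)\ge ce^{-C\Lambda}-C_KN^{-K}.
\]
\item Suppose that $\Lambda\to0$ as $N\to\infty$. For every bounded measurable $U$ that vanishes at infinity,
\[
\langle U(X)\rangle-\one\{\lambda_{\max}(G)<2\}\int U\,d\mu\longrightarrow0\quad\text{in probability},
\]
and $\PP(\lambda_{\max}(G)<2)\to F_1(0)\approx0.83$.
\end{enumerate}
\end{theorem}

The function $U_0$ is admissible in \cite{CF26}. The infimum in (ii) shows that no other deterministic approximating law can remove the error. Applying (i) and (ii) along subsequences gives two different thresholds, $\Lambda\to\infty$ and $\Lambda/\log N\to\infty$.

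\begin{corollary}\label{cor:thresholds}
Let $\beta=-D$ and $S=S_N$. The error $\langle U(X)\rangle-\int U\,d\mu$ tends to zero in probability for every bounded measurable $U$ if and only if
\[
S_N=o\big(N^{1/3}(\log N)^{1/2}\big).
\]
Its $2k$-th moment is $O(N^{-k})$ for every such $U$ and every $k$ if and only if
\[
S_N=o\big(N^{1/3}(\log N)^{1/6}\big).
\]
\end{corollary}

Beyond the critical line, a bounded spin size already destroys both laws.

\begin{theorem}[Failure beyond the critical line]\label{thm:failure}
Let $\beta>-D$. There is $S_0=S_0(\beta,D)$ such that, for every fixed $S\ge S_0$,
\[
\liminf_{N\to\infty}\Var\langle\cos\ell\rangle>0,\qquad\liminf_{N\to\infty}\Var\langle1/W(\beta l_N)\rangle>0.
\]
\end{theorem}

The failure in Theorem~\ref{thm:critical} is not a de Almeida-Thouless instability, since $\beta p$ stays below $1$ uniformly in $S$. Its mechanism is as follows. Because the spins are integers, the configurations with $R_{1,1}\approx p$ have a free energy advantage of order $N$, even when $\beta=-D$. A top eigenvector of $G$, stretched until it reaches the boundary of $[-S,S]^N$, has energy of order $(\lambda_{\max}(G)-2)NS^2/\log N$. It takes over when $\lambda_{\max}(G)-2$ exceeds a multiple of $\log N/S^2$. The upper bounds require showing that no other configuration does substantially better. We do not identify the best constant in front of $\Lambda$, and we do not treat a nonzero external field.

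Several of our tools have earlier sources. The sub-Gaussian bound for discrete Gaussians is classical, see Banaszczyk \cite{Ban93}. Sub-Gaussian priors are used in a second moment argument by Perry-Wein-Bandeira-Moitra \cite{PWBM18}. The passage from a second moment to the lower tail of a partition function is due to Talagrand \cite[Section 2.2]{Tal03}. Averaging over eigenvectors with the spectrum fixed goes back to Comets \cite{Com96}, and Lemma~\ref{lem:edge} uses Milman's proof of Dvoretzky's theorem \cite{MS86}. Condensation at the spectral edge, with Tracy-Widom fluctuations, is familiar from the spherical SK model \cite{KTJ76,BL16}.

\subsection{Structure of the paper}

Section~\ref{sec:uniform} develops upper bounds for all $\beta\le-D$ and proves Theorem~\ref{thm:uniform}. Section~\ref{sec:critical} constructs the competing configurations and proves Theorem~\ref{thm:critical}. Theorem~\ref{thm:failure} is proved in Section~\ref{sec:failure}.

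\section{Proof of Theorem~\ref{thm:uniform}}\label{sec:uniform}

In this section we assume only that $\beta\le-D$. We first study the scalar equation \eqref{eq:p}. We then prove both laws for the Gibbs measure restricted to $R_{1,1}\approx p$. Finally, we bound the weight of all other configurations. We may always take $N$ larger than a constant, and all $o(\cdot)$ terms are uniform in $S$.

\begin{lemma}\label{lem:scalar}
Let $S\in\N\cup\{\infty\}$, $a>0$ and $m\sim\pi_{S,a}$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item We have $\E e^{tm}\le e^{t^2/(2a)}$ for all $t\in\R$, and $aV_S(a)<1$.
\item For every $b\ge0$, the function $x\mapsto\sqrt x\,\theta_S(b+x)$ is increasing on $(0,\infty)$.
\item With $y=\sqrt{1-aV_S(a)}$, we have $a^2\Var(m^2)<2(1+y)^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Poisson summation gives
\[
\sqrt a\sum_{m\in\Z}e^{-a(m-x)^2/2}=\sqrt{2\pi}\sum_{j\in\Z}e^{-2\pi^2j^2/a}\cos(2\pi jx).
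\]
The right side is largest at $x=0$, and at $x=0$ it has a positive derivative in $a$. These two facts give (a) for $S=\infty$. Conditioning on $|m|\le S$ lowers the mean of every increasing function of $|m|$, in particular of $\cosh(tm)$ and $m^2$. This proves (a) in general. The logarithmic derivative in (b) is $\frac12(1/x-V_S(b+x))$, which is positive by (a).

For (c), put $\xi=\sqrt a\,m$, so that $\E\xi^2=1-y^2$ and $0<y<1$. Suppose that $\E\xi^4\ge3+4y$. By Cauchy-Schwarz, $\E\xi^6\ge(\E\xi^4)^2\ge9+24y$. Therefore
\begin{align*}
\E\cosh(\sqrt{6y}\,\xi)&\ge1+3y(1-y^2)+\tfrac32y^2(3+4y)+\tfrac3{10}y^3(9+24y)\\
&=1+3y+4.5y^2+5.7y^3+7.2y^4 .
\end{align*}
By (a), the left side is at most
\[
e^{3y}\le1+3y+4.5y^2+4.5y^3+(e^3-13)y^4 .
\]
Since $e^3-13<7.1$, this is a contradiction. Hence $\Var(\xi^2)<3+4y-(1-y^2)^2\le2(1+y)^2$.
\end{proof}

Part (c) is what rules out a second solution of \eqref{eq:p}. Define
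\[
\Phi(u)=\log\theta_S(2|D|-\beta^2u)-\frac{\beta^2u^2}4,\qquad0\le u\le1/\beta .
\]

\begin{lemma}\label{lem:fixed}
Equation \eqref{eq:p} has a unique solution $p\in[0,1/\beta]$. Put $a=2|D|-\beta^2p\ge\beta$ and $w=\Var_\pi(m^2)$. There is $\kappa>0$, independent of $S$, such that
\begin{equation}\label{eq:stable}
\kappa\le p\le1/\beta-\kappa,\qquad\beta^2w/2\le1-\kappa,\qquad\beta^2p^2\le\beta^2p/a\le1-\kappa .
\end{equation}
For each $\delta\in(0,\kappa]$ there is $\eta>0$, independent of $S$, such that
\begin{equation}\label{eq:gap}
\Phi(u)\le\Phi(p)-4\eta\qquad\text{for }u\in[0,1/\beta],\ |u-p|\ge\delta .
\end{equation}
\end{lemma}

\begin{proof}
First fix $S\in\N\cup\{\infty\}$. We have $\Phi'(u)=\frac{\beta^2}2(V_S(2|D|-\beta^2u)-u)$. Thus $\Phi'(0)>0$, while $\Phi'(1/\beta)<0$ by Lemma~\ref{lem:scalar}(a).

Let $p$ be any zero of $\Phi'$, with the corresponding $a$, $w$ and $y=\sqrt{1-ap}$. Multiplying $a+\beta^2p\ge2\beta$ by $p$ gives $(1-\beta p)^2\ge y^2$. Hence $\beta p\le1-y$ and
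\[
\frac\beta a=\frac{\beta p}{1-y^2}\le\frac1{1+y}.
\]
Lemma~\ref{lem:scalar}(c) now gives $\beta^2w/2<1$, so $\Phi''(p)=\frac{\beta^2}2(\beta^2w/2-1)<0$. As this holds at every zero of $\Phi'$, the zero is unique, and it is the unique maximizer of $\Phi$. Also $p<1/a$ and $\beta^2p/a=(\beta p)(\beta/a)<1$.

As $S\to\infty$, the function $\Phi$ converges in $C^2[0,1/\beta]$ to its version for $S=\infty$. The maximizers therefore converge, and all the strict inequalities are uniform in $S$.
\end{proof}

Next we restrict the self-overlap. Let
\[
\Omega_\delta=\{\sigma\in\Sigma_{N,S}:|R_{1,1}-p|\le\delta\},\qquad\Omega=\Omega_\delta,\qquad\Omega^0=\Omega_{2\delta}\cap\{\sigma_N=0\}.
\]
The measure on $\Omega^0$ does not depend on $(g_{jN})_{j<N}$, so it will serve as the cavity system.

\begin{proposition}\label{prop:restricted}
There is $\delta\in(0,\kappa/2]$, independent of $S$, such that for $A\in\{\Omega,\Omega^0\}$ and $t\ge0$,
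\begin{gather}
\PP\big(\log Z(A)\le N\Phi(p)-t\big)\le Ce^{-ct^2},\label{eq:lowertail}\\
\E\big\langle\exp\big(cN(R_{1,1}-p)^2+cNR_{1,2}^2\big)\big\rangle_A\le C.\label{eq:overlap}
\end{gather}
Moreover, the set $\mathcal T=\{\sigma:|\sigma_N|+|l_N|>N^{1/4}\}$ satisfies
\begin{equation}\label{eq:trunc}
\E\langle\one_{\mathcal T}\rangle_\Omega\le Ce^{-c\sqrt N}.
\end{equation}
\end{proposition}

\begin{proof}
Let $Y=e^{-N\Phi(p)}Z(A)$. Write $\E_\pi$ for the expectation under which all spins are independent with law $\pi$. Completing the square gives
\begin{equation}\label{eq:square}
e^{-N\Phi(p)}e^{D|\sigma|^2+N\beta^2R_{1,1}^2/4}=\pi^{\otimes N}(\sigma)\,e^{N\beta^2(R_{1,1}-p)^2/4}.
\end{equation}
Consequently,
\[
\E Y=\E_\pi\Big[\one_A\exp\Big(\frac{N\beta^2}4(R_{1,1}-p)^2-\frac{\beta^2}{4N}\sum_i\sigma_i^4\Big)\Big]\ge c.
\]
The last step follows from Chebyshev's inequality, since the moments of $\pi$ are bounded uniformly in $S$ and $\pi(0)\ge1/\theta_\infty(\beta)$.

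For the second moment, put $\eps=\kappa/4$ and
\[
\zeta=\beta\Big(\frac{R_{1,1}-p}{\sqrt2},\frac{R_{2,2}-p}{\sqrt2},R_{1,2}\Big).
\]
The variance of $H_N(\sigma^1)+H_N(\sigma^2)$ is at most $\frac{N\beta^2}2(R_{1,1}^2+R_{2,2}^2+2R_{1,2}^2)$. So \eqref{eq:square} gives the first inequality in
\begin{equation}\label{eq:second}
\E\big[Y^2\langle e^{\eps N|\zeta|^2/2}\rangle_A\big]\le\E_\pi\big[\one_{\Omega_{2\delta}\times\Omega_{2\delta}}\,e^{(1+\eps)N|\zeta|^2/2}\big]\le C.
\end{equation}
We now prove the second. Under $\E_\pi$, the vector $\zeta$ is an average of $N$ independent centered vectors. They have a uniformly bounded exponential moment and covariance $\diag(\beta^2w/2,\beta^2w/2,\beta^2p^2)\le(1-\kappa)I$. For a unit vector $e$ and small $r$, Chernoff's bound gives
\[
\PP_\pi(e\cdot\zeta\ge r)\le\exp\big(-(1+\kappa)Nr^2/2+CNr^3\big).
\]
Using a fine finite net of directions, we find $r_0>0$, independent of $S$ and $\delta$, such that $\PP_\pi(|\zeta|\ge r)\le Ce^{-(1+2\eps)Nr^2/2}$ for $r\le r_0$. Thus the region $|\zeta|\le r_0$ contributes at most $C$.

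In the remaining region, $r_0^2<|\zeta|^2\le4\beta^2\delta^2+\beta^2R_{1,2}^2$, so $|\beta R_{1,2}|\ge r_0/2$ for small $\delta$. Given $\sigma^2\in\Omega_{2\delta}$, Lemma~\ref{lem:scalar}(a) shows that $\beta R_{1,2}$ is sub-Gaussian with variance parameter
\[
\frac{\beta^2(p+2\delta)}{aN}\le\frac1{(1+2\eps)N},
\]
where we used \eqref{eq:stable} and took $\delta$ small. This region therefore contributes at most $C\exp(2(1+\eps)N\beta^2\delta^2-\eps Nr_0^2/8)$. We fix $\delta$ so small that the exponent is negative, which proves \eqref{eq:second}.

By the Paley-Zygmund inequality, Markov's inequality and \eqref{eq:second}, the set of disorders
\[
\mathcal A=\{g:Y\ge c,\ N\langle R_{1,2}^2\rangle_A\le C\}
\]
has probability bounded below, for suitable $c$ and $C$. The function $g\mapsto\log Y$ is convex, and
\[
|\nabla\log Y|^2=\frac{\beta^2}N\sum_{i<j}\langle\sigma_i\sigma_j\rangle_A^2\le\frac{\beta^2N}2\langle R_{1,2}^2\rangle_A .
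\]
Its tangent planes at points of $\mathcal A$ give $\log Y(g)\ge-C-C\dist(g,\mathcal A)$. Gaussian concentration then yields \eqref{eq:lowertail}. In particular $\E Y^{-2}\le C$, and \eqref{eq:overlap} follows from \eqref{eq:second} and Cauchy-Schwarz.

Finally, take $A=\Omega$, fix $\sigma\in\Omega$, and tilt the disorder by $e^{H_N(\sigma)}$. Under the tilted law, $l_N$ is Gaussian with mean $\beta s\sigma_N$ and variance $s=N^{-1}\sum_{j<N}\sigma_j^2\le1/\beta$. Hence
\[
\E[Y\langle\one_{\mathcal T}\rangle_\Omega]\le\E_\pi\Big[\one_\Omega\,e^{N\beta^2(R_{1,1}-p)^2/4}\big(2e^{-c\sqrt N}+\one\{|\sigma_N|>N^{1/4}/4\}\big)\Big].
\]
By \eqref{eq:second}, the factor before the last parenthesis is bounded in $L^{1+\eps}$. H\"older's inequality and Lemma~\ref{lem:scalar}(a) bound the right side by $Ce^{-c\sqrt N}$. Since $(\E\langle\one_{\mathcal T}\rangle_\Omega)^2\le\E Y^{-1}\,\E[Y\langle\one_{\mathcal T}\rangle_\Omega]$, we obtain \eqref{eq:trunc}.
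\end{proof}

From now on, $\delta$ is fixed as above and $\eta$ is given by \eqref{eq:gap}. The next proposition reduces both laws to a bound on
\[
\rho=\langle\one_{\Omega^c}\rangle .
\]

\begin{proposition}\label{prop:reduction}
For every measurable $U:\R\to[-1,1]$ there is a random variable $\Delta\ge0$ such that
\[
\Big|\langle U(X)\rangle-\int U\,d\mu\Big|\le2\rho+\Delta,\qquad\E\Delta^{2k}\le\frac{C_k}{N^k}\quad\text{for all }k.
\]
\end{proposition}

\begin{proof}
Let $f$ be even and measurable, with $|f(x)|\le C\exp(\min\{x^2,\sqrt N\}/(4p))$. We claim that
\begin{equation}\label{eq:claim}
\E\Big(\langle f(\ell)\rangle_A-\int f\varphi_{0,p}\Big)^{2k}\le\frac{C_k}{N^k},\qquad A\in\{\Omega,\Omega^0\}.
\end{equation}
We may assume that $\int f\varphi_{0,p}=0$. Using replicas, the left side equals $\E\langle\Psi(Q)\rangle_A$. Here $Q=(R_{i,j})_{i,j\le2k}$, and $\Psi(Q)=\E\prod_if(\xi_i)$ for a centered Gaussian vector $\xi$ with covariance $Q$.

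When $\|Q-pI\|\le p/2$, the density of $\xi$ and its derivatives in $Q$ are bounded by polynomials times $e^{-|x|^2/(3p)}$. So $\Psi$ is smooth on this set, with bounded derivatives. Differentiating the density in $Q_{ij}$ amounts, up to a constant, to applying $\partial_{x_i}\partial_{x_j}$. A derivative of $\Psi$ of order $n$ at $pI$ is therefore a multiple of
\[
\prod_{i\le2k}\int f\varphi_{0,p}^{(n_i)},\qquad\sum_in_i=2n.
\]
Since $f$ is centered and even, a factor vanishes when $n_i\le1$. Thus all derivatives of order $n<2k$ vanish, and $|\Psi(Q)|\le C_k\|Q-pI\|^{2k}$ on this set. Off this set, $|\Psi|\le e^{C_k\sqrt N}$, while \eqref{eq:overlap} shows that the complement has exponentially small probability in $N$. A second use of \eqref{eq:overlap} proves \eqref{eq:claim}.

By the symmetry $\sigma\mapsto-\sigma$, we may take $U$ even. For $X=\ell$, the proposition follows from \eqref{eq:claim}, because $|\langle U(\ell)\rangle-\langle U(\ell)\rangle_\Omega|\le2\rho$.

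For $X=l_N$, Lemma~\ref{lem:scalar}(a) and $\beta\le|D|$ give
\begin{equation}\label{eq:W}
1\le W(\beta x)\le Ce^{\beta x^2/4}\le Ce^{x^2/(4p)}.
\end{equation}
Define
\[
T_U=\big\langle U(l_N)W(\beta l_N)\one\{|l_N|\le N^{1/4}\}\big\rangle_{\Omega^0},\qquad t_U=\int U(x)W(\beta x)\varphi_{0,p}(x)\,dx .
\]
On $\Omega^0$, the variable $l_N$ is a cavity field. The truncation changes $t_U$ by at most $Ce^{-c\sqrt N}$, so \eqref{eq:claim} gives $\E|T_U-t_U|^{2k}\le C_kN^{-k}$. Expanding $W$ and completing the square shows that $t_U/t_1=\int U\,d\nu_S$.

Let $B$ be the set of $\sigma$ with $(\sigma_1,\ldots,\sigma_{N-1},0)\in\Omega^0$ and $|l_N|\le N^{1/4}$. If $B$ is nonempty, summing over $\sigma_N$ gives $\langle U(l_N)\rangle_B=T_U/T_1$. Since $|T_U|\le T_1$ and $t_1\ge1$,
\[
\Big|\langle U(l_N)\rangle-\int U\,d\nu_S\Big|\le2\langle\one_{B^c}\rangle+|T_U-t_U|+|T_1-t_1|,
\]
and this is trivial if $B$ is empty. Finally $\Omega\setminus\mathcal T\subset B$, so $\langle\one_{B^c}\rangle\le\rho+\langle\one_{\mathcal T}\rangle_\Omega$. We conclude by \eqref{eq:trunc}.
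\end{proof}

It remains to bound $\rho$. The plain first moment is useless here, since $\log\E Z(\Omega^c)$ grows like $NS^4$. We therefore condition on the spectrum. Add independent centered Gaussian diagonal entries of variance $2/N$ to $G$, and call the resulting GOE matrix $M$. Its eigenvalues $\lambda_1\ge\cdots\ge\lambda_N$ are independent of its Haar distributed eigenbasis. We say that an event holds with \emph{overwhelming probability} if its complement has probability at most $C_KN^{-K}$ for every $K$.

Let $\gamma_j$ be the point to the right of which the semicircle law has mass $j/N$. The rigidity theorem \cite[Theorem 2.2]{EYY12} implies that, for each $\eps>0$, we have $\max_j|\lambda_j-\gamma_j|\le N^{-2/3+\eps}$ with overwhelming probability. Put $z=\lambda_1+1/N$ and $n=\lfloor\sqrt N\rfloor$. Then the following event $\cR$, which depends only on the eigenvalues, has overwhelming probability:
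\begin{equation}\label{eq:R}
\begin{gathered}
|z-2|\le N^{-0.65},\qquad\lambda_1-\lambda_{n+1}\ge cN^{-1/3},\qquad\|M\|\le3,\\
|\Tr M|\le\log N,\qquad\log\det(z-M)\ge N/2-o(N).
\end{gathered}
\end{equation}
For the determinant, the first $n$ factors are at least $1/N$, and the others equal $(1+o(1))(2-\gamma_j)$. The integral of $\log(2-x)$ against the semicircle law is $1/2$.

The next lemma shows that vectors near the spectral edge can be neither flat nor sparse. Part (a) is the source of the logarithm in $\Lambda$.

\begin{lemma}\label{lem:edge}
With overwhelming probability, the following hold for all unit vectors $x\in\R^N$.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.4em]
\item If $x^TMx\ge2-N^{-3/5}$, then $\|x\|_\infty^2\ge\log N/(3N)$.
\item If $x^TMx\ge2-N^{-2/5}$, then at most $CN^{1-1/60}$ coordinates of $x$ are zero.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $f$ be a deterministic $1$-Lipschitz function on the unit sphere, with mean $\bar f$. The span $E$ of the top $n$ eigenvectors is a Haar rotation of a fixed subspace. The unit sphere of that subspace has an $N^{-1/8}$-net of size $e^{O(\sqrt N\log N)}$. By L\'evy's concentration inequality, each rotated net point $y$ satisfies $|f(y)-\bar f|\le N^{-1/8}$ outside an event of probability $2e^{-cN^{3/4}}$. So, with overwhelming probability, $|f-\bar f|\le2N^{-1/8}$ on the unit sphere of $E$.

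Suppose that $x^TMx\ge2-t$ with $t\ge N^{-3/5}$, and let $x^\perp$ be the component of $x$ orthogonal to $E$. Then $2-t\le\lambda_1-(\lambda_1-\lambda_{n+1})|x^\perp|^2$, so $|x^\perp|^2\le CtN^{1/3}$ on $\cR$. As $x$ is within $2|x^\perp|$ of a unit vector in $E$,
\begin{equation}\label{eq:milman}
|f(x)-\bar f|\le2N^{-1/8}+Ct^{1/2}N^{1/6}.
\end{equation}

For (a), let $f(x)=\dist(x,[-\tau,\tau]^N)$, where $\tau^2=\log N/(3N)$. Write a uniform unit vector as $\xi/|\xi|$ with $\xi$ standard Gaussian. With probability tending to one, $|\xi|^2=(1+o(1))N$ and at least $N^{0.8}$ coordinates satisfy $\xi_i^2\ge0.38\log N$. Each of these has $|\xi_i|/|\xi|\ge\tau+N^{-1/2}$. Thus $\bar f\ge\frac12N^{-1/10}$. For $t=N^{-3/5}$, the right side of \eqref{eq:milman} is $O(N^{-1/8})$, so $f(x)>0$.

For (b), let $f(x)=N^{-1}\sum_i(s-\sqrt N|x_i|)_+$ with $s=N^{-1/60}$. Under the uniform law, $\sqrt Nx_1$ has a bounded density, so $\bar f\le Cs^2$. For $t=N^{-2/5}$, \eqref{eq:milman} gives $f(x)\le Cs^2$. Each zero coordinate contributes $s/N$ to $f(x)$.
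\end{proof}

Let $H^M$ and $Z^M$ be defined as $H_N$ and $Z$, with $M$ in place of $G$. Put
\[
\Gamma=0\quad\text{if }\beta<-D,\qquad\Gamma=\frac{3\beta NS^2}{2\log N}(z-2)_+\quad\text{if }\beta=-D.
\]

\begin{proposition}\label{prop:outside}
With overwhelming probability, $\log Z^M(\Omega^c)\le N(\Phi(p)-3\eta)+\Gamma$.
\end{proposition}

\begin{proof}
We split $\Omega^c$ into shells $|\sigma|^2=Nu$. For every $s>0$,
\begin{equation}\label{eq:count}
\#\{\sigma\in\Sigma_{N,S}:|\sigma|^2=Nu\}\le\big(e^{su/2}\theta_S(s)\big)^N .
\end{equation}
If $u\le1/\beta$, take $s=2|D|-\beta^2u$. Since $\E e^{H^M(\sigma)}=e^{N(\beta^2u^2/4+Du)}$, the shell has expected weight at most $e^{N\Phi(u)}$. By \eqref{eq:gap}, these $O(N)$ shells of $\Omega^c$ have total expected weight at most $e^{N(\Phi(p)-4\eta)+o(N)}$.

For the other shells, put $b=2(|D|-\beta)$, $\alpha=1-N^{-0.05}$ and
\[
\cQ(\sigma)=\beta\sigma^T(z-M)\sigma+b|\sigma|^2,
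\]
so that $2H^M(\sigma)=\beta(z-2)|\sigma|^2-\cQ(\sigma)$. On $\cR$ and the event of Lemma~\ref{lem:edge}, we claim that
\begin{equation}\label{eq:domination}
H^M(\sigma)\le\Gamma-\frac\alpha2\cQ(\sigma)\qquad\text{for all }\sigma\in\Sigma_{N,S}.
\end{equation}
This is clear if $z\le2$, and it follows from $z-2\le N^{-0.65}$ if $b>0$. Suppose that $b=0$ and $z>2$. If $\sigma^TM\sigma\ge(2-N^{-3/5})|\sigma|^2$, then Lemma~\ref{lem:edge}(a) gives $|\sigma|^2\le3NS^2/\log N$, so $\beta(z-2)|\sigma|^2\le2\Gamma$. Otherwise $\cQ(\sigma)\ge\beta N^{-3/5}|\sigma|^2$, so $\beta(z-2)|\sigma|^2\le(1-\alpha)\cQ(\sigma)$. This proves \eqref{eq:domination}.

We now bound the sum of $e^{-\alpha\cQ/2}$ over the shells with $u>1/\beta$, conditionally on eigenvalues in $\cR$. Let $I(u)$ be the average of $\exp(-\frac{\alpha\beta}2x^T(z-M)x)$ over the sphere $|x|^2=Nu$. This is also the conditional mean of the same expression at any fixed point of the sphere. The function $I$ is decreasing, so comparison with a Gaussian integral gives
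\[
I(u)\operatorname{Vol}\{|x|^2\le Nu\}\le\Big(\frac{2\pi}{\alpha\beta}\Big)^{N/2}\det(z-M)^{-1/2}.
\]
By Stirling's formula and \eqref{eq:R}, we get $I(u)\le e^{o(N)}(e^{3/2}\beta u)^{-N/2}$, uniformly in $u$. Use \eqref{eq:count} with $s=\alpha(b+1/u)$, and note that $\theta_S(\alpha x)\le\alpha^{-1/2}\theta_S(x)$ by Lemma~\ref{lem:scalar}(b). The conditional mean of the sum over one shell is then at most
\[
e^{o(N)}\Big(e^{-1/4}\frac{\theta_S(b+1/u)}{\sqrt{\beta u}}\Big)^N\le e^{o(N)}\big(e^{-1/4}\theta_S(b+\beta)\big)^N=e^{N\Phi(1/\beta)+o(N)}.
\]
The inequality is Lemma~\ref{lem:scalar}(b) again, since $1/u<\beta$. By \eqref{eq:gap}, the shells with $N/\beta<|\sigma|^2\le N^3$ have total conditional mean at most $e^{N(\Phi(p)-4\eta)+o(N)}$.

Lastly, $\cQ(\sigma)\ge\beta|\sigma|^2/N$. The sum over $|\sigma|^2>N^3$ is thus at most
\[
e^{-\beta N^2/8}\,\theta_\infty\big(\beta/(4N)\big)^N\le e^{-cN^2}.
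\]
Markov's inequality and \eqref{eq:domination} complete the proof.
\end{proof}

For large spins, the diagonal of $M$ can change the energy by much more than $N$. We remove it by a symmetry argument.

\begin{lemma}\label{lem:rho}
For every event $\mathcal B$ determined by $G$ and every $K$,
\[
\PP(\mathcal B,\ \rho>e^{-\eta N})\le2\,\PP(\mathcal B,\ \Gamma>\eta N)+C_KN^{-K}.
\]
\end{lemma}

\begin{proof}
By Jensen's inequality,
\[
\log Z^M(\Omega^c)\ge\log Z(\Omega^c)+\frac\beta2\sum_iM_{ii}\langle\sigma_i^2\rangle_{\Omega^c}.
\]
Given $G$, the last term is a centered Gaussian, so it is nonnegative with probability at least $1/2$. With $T=e^{N(\Phi(p)-2\eta)}$, Proposition~\ref{prop:outside} gives
\[
\PP(\mathcal B,\ Z(\Omega^c)>T)\le2\,\PP(\mathcal B,\ Z^M(\Omega^c)>T)\le2\,\PP(\mathcal B,\ \Gamma>\eta N)+C_KN^{-K}.
\]
On the other hand, $Z(\Omega)\ge e^{\eta N}T$ with overwhelming probability, by \eqref{eq:lowertail}.
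\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
When $\beta<-D$ we have $\Gamma=0$. Lemma~\ref{lem:rho} then gives $\E\rho^{2k}\le C_kN^{-k}$, and Proposition~\ref{prop:reduction} gives the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:critical}}\label{sec:critical}

In this section $\beta=-D$. We need two more facts about the spectral edge. Ledoux-Rider \cite[Theorems 1 and 4]{LR10} proved that
\begin{equation}\label{eq:LR}
ce^{-CNt^{3/2}}\le\PP(\lambda_1\ge2+t)\le Ce^{-cNt^{3/2}},\qquad0<t\le2.
\end{equation}
Moreover, each of
\[
\chi_M=N^{2/3}(\lambda_1-2),\qquad\chi_G=N^{2/3}(\lambda_{\max}(G)-2)
\]
converges in law to $F_1$, which is continuous and positive on $\R$. For $M$ this is due to Tracy-Widom \cite{TW96}. For $G$ it follows from Soshnikov's theorem \cite{Sos99} on Wigner matrices with symmetric sub-Gaussian entries, which allows a zero diagonal.

We also record a rounding inequality, valid for all $\beta$ and $D$:
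\begin{equation}\label{eq:round}
\max_{\sigma\in\Sigma_{N,S}}H_N(\sigma)\ge\frac\beta2x^TGx+D|x|^2-\frac{|D|N}4,\qquad x\in[-S,S]^N .
\end{equation}
To see it, round the coordinates of $x$ independently to neighboring integers, preserving their means. The mean of the interaction term is unchanged because $G$ has zero diagonal, and each coordinate has variance at most $1/4$. We will apply \eqref{eq:round} to a multiple of the top eigenvector of $M$.

\begin{lemma}\label{lem:vector}
Let $v$ be a top unit eigenvector of $M$. Conditionally on the eigenvalues, uniformly on $\cR$, with probability $1-o(1)$,
\[
\|v\|_\infty^2\le\frac{3\log N}N,\qquad v^TGv\ge\lambda_1-N^{-5/6}.
\]
In particular, $\PP(\chi_G\ge\chi_M-N^{-1/6})\to1$.
\end{lemma}

\begin{proof}
The first bound holds because $v$ is uniform on the sphere. Condition also on such a $v$, and put $B=\diag(v_i^2)$. Then $\lambda_1-v^TGv=\Tr(MB)$, while $\Tr B=1$ and $v^TBv=\|B\|_{\rm HS}^2\le3\log N/N$.

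The conditional law of $M$ is invariant under rotations that fix $v$. We may therefore fix $M$ and replace it by $OMO^T$, with $O$ Haar distributed on this copy of $SO(N-1)$. By \eqref{eq:R},
\[
\E_O\Tr(OMO^TB)=\lambda_1v^TBv+\frac{\Tr M-\lambda_1}{N-1}(1-v^TBv)\le\frac{C\log N}N.
\]
As a function of $O$, the trace is $6\|B\|_{\rm HS}$-Lipschitz in the Hilbert-Schmidt norm. By concentration on $SO(N-1)$, a $1$-Lipschitz function has variance at most $C/N$, see \cite[Section 4.4]{AGZ10}. So the trace has variance at most $C\log N/N^2$, and Chebyshev's inequality finishes the proof.
\end{proof}

The next proposition shows that a single configuration of high energy drives both fields to infinity.

\begin{proposition}\label{prop:escape}
There is a constant $L=L(\beta)>0$ such that the event $\cC=\{\max_\sigma H_N(\sigma)\ge LN\}$ satisfies, for every $K$,
\[
\E\big[\one_{\cC}\langle U_0(X)\rangle\big]\le CN^{-1/60}\,\PP(\cC)+C_KN^{-K}.
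\]
\end{proposition}

\begin{proof}
With overwhelming probability, $\cR$ and the conclusions of Lemma~\ref{lem:edge} hold, and $\|M-G\|\le N^{-0.49}$. We work on this event. With $\cQ(\sigma)=\beta\sigma^T(z-M)\sigma$, we have
\[
H_N(\sigma)\le\beta N^{-0.49}|\sigma|^2-\cQ(\sigma)/2 .
\]
It follows that $H_N\le N-\cQ/4$ on the set
\[
A=\{\sigma:|\sigma|^2\le N^{5/4}\}\cup\{\sigma:\sigma^TM\sigma\le(2-N^{-2/5})|\sigma|^2\}.
\]
The average of $\cQ$ over the unit cube centered at $\sigma$ is $\cQ(\sigma)+\beta\Tr(z-M)/12$. Jensen's inequality and \eqref{eq:R} therefore give
\[
\sum_{\sigma\in\Z^N}e^{-\cQ(\sigma)/4}\le e^{CN}\int_{\R^N}e^{-\cQ(x)/4}\,dx=e^{CN}\Big(\frac{4\pi}\beta\Big)^{N/2}\det(z-M)^{-1/2}.
\]
Hence $Z(A)\le e^{(L-1)N}$ for a suitable $L$, and $\langle\one_A\rangle\le e^{-N}$ on $\cC$.

For the cavity field, integrating over $J$ gives $\E_J\langle U_0(\ell)\rangle=\langle(1+\beta R_{1,1}/2)^{-1/2}\rangle$. The claim follows because $R_{1,1}>N^{1/4}$ off $A$.

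For the local field, the conditional Gibbs probability of $\sigma_N=0$ given the other spins is $1/W(\beta l_N)$. By \eqref{eq:W},
\[
\langle U_0(l_N)\rangle\le C\langle1/W(\beta l_N)\rangle=C\langle\one\{\sigma_N=0\}\rangle .
\]
The event $\cC$ is invariant under permutations of the sites, so
\[
\E\big[\one_{\cC}\langle\one\{\sigma_N=0\}\rangle\big]=\E\big[\one_{\cC}\big\langle N^{-1}\#\{i:\sigma_i=0\}\big\rangle\big].
\]
Off $A$, the fraction of zero spins is at most $CN^{-1/60}$, by Lemma~\ref{lem:edge}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Note that $\log N/S^2=(\Lambda/N)^{2/3}$.

For (i), we may assume that $\Lambda\ge1$. Then $\Gamma>\eta N$ implies $\lambda_1\ge2+c(\Lambda/N)^{2/3}$. By \eqref{eq:LR}, this has probability at most $Ce^{-c\Lambda}+Ce^{-cN}$. Lemma~\ref{lem:rho} and Proposition~\ref{prop:reduction} now give (i).

For the other two parts, we exhibit one event on which the law holds and one on which the field escapes. Fix $t>0$. By Lemma~\ref{lem:vector}, the event $\{\chi_G\le-t\}$ implies $z<2$, and hence $\Gamma=0$, up to probability $o(1)$. Apply Lemma~\ref{lem:rho} with $\mathcal B=\{\chi_G\le-t\}$, and then Proposition~\ref{prop:reduction}. For every bounded measurable $U$ and every $\eps>0$, we obtain
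\begin{equation}\label{eq:good}
\sup_{S\ge1}\PP\Big(\chi_G\le-t,\ \Big|\langle U(X)\rangle-\int U\,d\mu\Big|>\eps\Big)\longrightarrow0.
\end{equation}

Next, define $C_1$ by $\beta C_1/6=L+\beta/4$, and put $t_N=N^{-5/6}+C_1\log N/S^2$. Suppose that $\lambda_1\ge2+t_N$ and that the two bounds in Lemma~\ref{lem:vector} hold. Then \eqref{eq:round} with $x=Sv/\|v\|_\infty$ gives
\[
\max_\sigma H_N(\sigma)\ge\frac{\beta S^2}{2\|v\|_\infty^2}(v^TGv-2)-\frac{\beta N}4\ge LN .
\]
Therefore
\begin{equation}\label{eq:bad}
\PP(\cC\mid\lambda_1,\ldots,\lambda_N)\ge1-o(1)\qquad\text{on }\cR\cap\{\lambda_1\ge2+t_N\}.
\end{equation}

We now prove (ii). We may assume that $\Lambda\le\sqrt N$, since otherwise the right side is negative for a suitable $C_K$. Then $t_N\le1$ and $Nt_N^{3/2}\le C(1+\Lambda)$. By \eqref{eq:LR} and \eqref{eq:bad},
\[
\PP(\cC)\ge ce^{-C\Lambda}-C_KN^{-K}.
\]
For both choices of $\mu$, we have $\int U_0\,d\mu\ge\pi(0)(1+\beta p/2)^{-1/2}\ge4c_0$, with $c_0>0$ independent of $S$. Proposition~\ref{prop:escape} and Markov's inequality give
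\[
\PP(\langle U_0(X)\rangle\le c_0)\ge\tfrac12\PP(\cC)-C_KN^{-K}.
\]
On the other hand, \eqref{eq:good} gives $\PP(\langle U_0(X)\rangle\ge3c_0)\ge F_1(-1)-o(1)$. Every real $y$ is at distance at least $c_0$ from one of the intervals $(-\infty,c_0]$ and $[3c_0,\infty)$. This proves (ii).

Finally, suppose that $\Lambda\to0$, so that $N^{2/3}t_N\to0$. By \eqref{eq:bad}, Proposition~\ref{prop:escape} and the continuity of $F_1$, we have $\one\{\chi_M>0\}\langle U_0(X)\rangle\to0$ in probability. The same holds for any bounded $U$ that vanishes at infinity, because for each $\eps>0$ the function $|U|-\eps$ is bounded above by a multiple of $U_0$. Letting $t\downarrow0$ in \eqref{eq:good} shows that
\[
\one\{\chi_G<0\}\Big(\langle U(X)\rangle-\int U\,d\mu\Big)\longrightarrow0\quad\text{in probability}.
\]
The events $\{\chi_G<0\}$ and $\{\chi_M>0\}$ have limiting probabilities $F_1(0)$ and $1-F_1(0)$. By Lemma~\ref{lem:vector}, their intersection has probability $o(1)$. They are thus complementary up to probability $o(1)$, which proves (iii).
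\end{proof}

\section{Proof of Theorem~\ref{thm:failure}}\label{sec:failure}

We now take $\beta>-D$ and keep $S$ fixed as $N\to\infty$. Let $\langle\cdot\rangle_-$ be the Gibbs average conditioned on $\sigma_N=0$. We first show that the overlap does not concentrate at zero, and then transfer this to the two fields.

\begin{lemma}\label{lem:overlap}
There is $S_0$ such that, for $S\ge S_0$, both $\E\langle R_{1,2}^2\rangle$ and $\E\langle R_{1,2}^2\rangle_-$ have a positive lower limit.
\end{lemma}

\begin{proof}
Choose $\lambda\in(0,2)$ with $\beta\lambda/2+D>0$, and let $E$ be the span of the eigenvectors of $G$ with eigenvalue at least $\lambda$. With probability tending to one, $\|G\|\le3$ and, by the semicircle law, $\dim E\ge cN$. An extreme point $x$ of $E\cap[-S,S]^N$ has at least $\dim E$ coordinates equal to $\pm S$. So \eqref{eq:round} gives $\max_\sigma H_N\ge cS^2N-|D|N/4$.

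The entropy of the Gibbs measure is at most $N\log(2S+1)$. Hence
\[
\Big(\frac{3\beta}2+|D|\Big)\langle R_{1,1}\rangle\ge\frac{\langle H_N\rangle}N\ge cS^2-\frac{|D|}4-\log(2S+1).
\]
For large $S$, this yields $\liminf_N\E\langle R_{1,1}^2\rangle\ge cS^4$. Gaussian integration by parts gives
\[
\beta\,\E\langle R_{1,1}^2-R_{1,2}^2\rangle+O(S^4/N)=\frac1N\E\langle\sigma^TG\sigma\rangle\le S^2\,\E\|G\|\le3S^2 .
\]
Thus $\liminf_N\E\langle R_{1,2}^2\rangle\ge cS^4-3S^2/\beta$, which is positive for large $S$. For $\langle\cdot\rangle_-$, apply the same argument to the upper left $(N-1)\times(N-1)$ block of $G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
Computing the variance over $J$ with $G$ fixed gives
\[
\Var\langle\cos\ell\rangle\ge\E\big\langle e^{-(R_{1,1}+R_{2,2})/2}(\cosh R_{1,2}-1)\big\rangle\ge\tfrac12e^{-S^2}\E\langle R_{1,2}^2\rangle .
\]
The first claim follows from Lemma~\ref{lem:overlap}.

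For the local field, put $T=\langle W(\beta l_N)\rangle_-\ge1$. Summing over $\sigma_N$ gives $\langle1/W(\beta l_N)\rangle=1/T$. We compute the variance of $T$ over $(g_{jN})_{j<N}$ and use the symmetry $m\mapsto-m$:
\begin{align*}
\Var T&\ge\sum_{|m|,|m'|\le S}e^{D(m^2+m'^2)}\,\E\Big\langle e^{\beta^2(m^2R_{1,1}+m'^2R_{2,2})/2}\big(\cosh(\beta^2mm'R_{1,2})-1\big)\Big\rangle_-\\
&\ge\tfrac12e^{2D}\beta^4\,\E\langle R_{1,2}^2\rangle_- .
\end{align*}
So $\liminf_N\Var T>0$. For fixed $S$, all moments of $T$ are bounded in $N$, by Jensen's inequality. If $T'$ is an independent copy of $T$, Cauchy-Schwarz gives
\[
2\Var T=\E\Big[\Big(\frac1{T'}-\frac1T\Big)TT'(T-T')\Big]\le\big(2\Var(1/T)\big)^{1/2}\big(\E[(TT')^2(T-T')^2]\big)^{1/2}.
\]
The last factor is bounded in $N$, so $\liminf_N\Var(1/T)>0$.
\end{proof}

\end{document}
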